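# The Signed Poisson Midpoint Method: Exact Simulation of Langevin Dynamics with Dense Ridge Drifts at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson midpoint method evaluates the drift of a stochastic differential equation at a few random times and hides the resulting error in the Gaussian noise. We show that the error can be hidden exactly, and we determine how many evaluations this takes. We consider drifts $\sum_a g_af_a$, where the vectors $g_a$ are known and each $f_a$ is an unknown $[-1,1]$-valued function of time and of $k$ known linear functionals of the state. Two-layer networks and generalized linear models are examples. No smoothness, sparsity or mixing is assumed. Let $D=\max_{\pm}\|\sum_a\pm g_a\|$ and $S=\sum_a\|g_a\|$. We give a rejection-free algorithm that samples the solution at time $T$ exactly, with
$$O\big(kD^2T\log(2+S^2T)+S\sqrt T\big)$$
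expected evaluations of single terms. For every choice of the vectors and the horizon, every exact sampler needs $\Omega(D^2T+S\sqrt T)$ evaluations. For fixed $k$, this determines the complexity up to one logarithm. Existing subsampled rejection methods pay $S^2$ per unit time, which can exceed $D^2$ by a factor of the dimension. We also prove that a polynomial dependence on $k$ is unavoidable.

## 1 Introduction

Langevin samplers and diffusion models produce their output by simulating a stochastic differential equation (SDE). Their cost is usually measured by the number of drift evaluations. Kandasamy and Nagaraj [1] introduced the Poisson midpoint method to reduce this number. It replaces the integral of the drift by a few kicks at random times. The error has nearly zero mean, and a Gaussian with a zero-mean perturbation is very close in law to a Gaussian. In their experiments they also reduce the Gaussian variance to offset the variance of the kicks.

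The method remains biased, and its guarantees are polynomial in the dimension $d$ and the inverse accuracy $1/\epsilon$. We ask how far its mechanism can go. *How few evaluations suffice for the noise to hide the error completely?*

We answer this question for drifts that are sums of ridge terms, each pushing in a fixed direction and reading a few linear functionals of the state. The directions and functionals may be dense, so every term may interact with every other. The cost is the sum of two quantities. The first, $D^2T$, is twice the largest possible relative entropy of the path with respect to the driftless path. The second, $S\sqrt T$, is the square root of the usual cost of subsampled rejection sampling.

### 1.1 Prior Work

**Midpoint methods.** The randomized midpoint method is due to Shen and Lee [2]. Under a log-Sobolev inequality with fixed condition number, the Poisson variant [1] uses $\tilde O(d^{3/4}/\epsilon)$ gradients in the overdamped case and $\tilde O(d^{5/12}/\sqrt\epsilon)$ in the underdamped case. Sharper analyses and lower bounds for midpoint schemes appear in [3, 4]. Covariance correction is studied in [5, 6].

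**Exact and high-accuracy simulation.** Beskos and Roberts [7] simulate scalar diffusions exactly by rejection. Blanchet, Jin and Liu [8] obtain finite expected cost for multivariate elliptic diffusions, with a rejection envelope that is exponential in $d$. Parametrix expansions [9] give unbiased estimators with signed weights.

The closest high-dimensional results use first-order rejection sampling [10]. Chen, Chewi, Rakhlin and Zhang [11] use it to simulate underdamped Langevin dynamics to high accuracy, with $\tilde O(d^{1/3})$ full gradients for well-conditioned targets. A rejection sampler for bounded measurable drifts, which also evaluates the whole drift, appears in [12]. If only the stationary law is wanted and the potential is smooth and strongly convex, then $\tilde O(d^{1/5})$ gradients suffice [13], and $d^{o(1)}$ suffice at constant accuracy [14].

**Subsampling.** Gopi, Lee and Liu [15] and Chen, Chewi, Daskalakis and Rakhlin [16] give high-accuracy samplers that query one random term at a time. For Lipschitz potentials, their cost is governed by the squared norm of the stochastic gradient, which is $S^2$ in our notation.

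**Borrowed ideas.** Letting the drift choose the sign of an increment is the idea of the Barker proposal [17]. A backward pass followed by a forward pass is standard in perfect simulation [18]. Our determinant argument is related to the elliptical potential lemma [19], and our sampling weights come from the little Grothendieck theorem [20, 21]. Two of our lower bounds adapt standard arguments: a reduction to mean testing, as in [22], and a chain of hidden vectors, as in [23].

### 1.2 Our Contributions

**(1)** We design the Signed Poisson Midpoint Method, an exact sampler for overdamped and underdamped equations. Its query bound has no explicit dependence on the dimension or the number of terms (Theorem 1).

**(2)** For Brownian noise and fixed $k$, we prove a lower bound that matches up to one logarithm. It holds for every family of directions and every horizon (Theorem 2).

**(3)** We show that some structure is necessary. General drifts with bounded coordinates need $\tilde\Omega(d^{3/2})$ coordinate evaluations (Theorem 3).

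**(4)** We apply the method to generalized linear models. For Lipschitz losses with known features, it improves the query bounds of [15, 16] by up to a factor $d$ (Theorem 4). For smooth, possibly non-convex losses and a warm start, it follows the Langevin trajectory with the step size of gradient descent (Theorem 5).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, $A^+$ for the pseudoinverse, and $\partial_v=\langle v,\nabla\rangle$. Total variation distance and relative entropy are $\mathsf{TV}$ and $\mathsf{KL}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides logarithmic factors.

## 2 Problem Setup

Let $\Gamma:[0,T]\to\mathbb R^{n\times d}$ be continuous and let $B$ be a Brownian motion in $\mathbb R^d$. Consider
$$dX_t=\Gamma(t)\big(b(X_t,t)\,dt+dB_t\big),\qquad X_0=x_0\in\mathbb R^n,\tag{1}$$
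$$b(x,t)=\sum_{a=1}^m g_a\,f_a\big(W_a(t)x,\,t\big).\tag{2}$$
Here $g_a\in\mathbb R^d\setminus\{0\}$ and $k\ge1$. The maps $W_a:[0,T]\to\mathbb R^{k\times n}$ and $f_a:\mathbb R^k\times[0,T]\to[-1,1]$ are Borel. Define
$$D=\max_{\sigma\in\{\pm1\}^m}\Big\|\sum_a\sigma_ag_a\Big\|,\qquad S=\sum_a\|g_a\|.$$
Then $\|b\|\le D\le S$, so (1) has a unique weak solution by Girsanov's theorem. For $d$ orthonormal vectors, $D=\sqrt d$ and $S=d$.

The algorithm knows everything except the functions $f_a$. A **query** returns the value of one $f_a$ at one point. Algorithms may be randomized and adaptive. Their **cost** is the supremum over $(f_a)$ of the expected number of queries.

Write $C(s,t)=\int_s^t\Gamma(u)\Gamma(u)^\intercal du$.

**Assumption 1.** We have $C(0,T)\succ0$, and there is $\kappa\ge1$ such that
$$\Gamma(u)\Gamma(u)^\intercal\preceq\frac{\kappa}{t-s}\,C(s,t)\qquad\text{whenever }0\le s<t\le T\text{ and }u\in[s,t].$$

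Known affine parts of the drift can be removed by a time-dependent affine change of variables, which preserves the form (2).

**Overdamped Langevin dynamics.** For $dX=b\,dt+dB$ we have $\Gamma=\mathbf I$ and $\kappa=1$. For $dX=(-\mu X+\sqrt2\,b)\,dt+\sqrt2\,dB$, the process $e^{\mu t}X_t$ has $\Gamma(t)=\sqrt2e^{\mu t}\mathbf I$. We can take $\kappa=e^2$ when $\mu T\le1$.

**Underdamped Langevin dynamics.** Let $dU=V\,dt$ and $dV=-\gamma V\,dt+\sqrt{2\gamma}\,(b\,dt+dB)$. The state $(U+V/\gamma,\ e^{\gamma t}V)$ solves (1) with
$$\Gamma(t)=\sqrt{2\gamma}\begin{bmatrix}\gamma^{-1}\mathbf I\\ e^{\gamma t}\mathbf I\end{bmatrix}.$$
For each $v$, the vector $\Gamma(t)^\intercal v$ is affine in $y=e^{\gamma t}$. On any interval, the squared norm of an affine function is at most four times its average. If $\gamma T\le1$, changing variables from $y$ to $t$ loses at most a factor $e$. So we can take $\kappa=4e$.

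**Diffusion models.** At noise level $e^{-t}$, with noise prediction $\hat\varepsilon$, the variance-exploding reverse SDE is $dX=\sqrt2e^{-t}(-\sqrt2\,\hat\varepsilon\,dt+dB)$. We can take $\kappa=e^2$ on intervals of length one. Our results apply when $\hat\varepsilon$ has the form (2).

Longer horizons, and trajectories on a grid, are handled by running the sampler on consecutive intervals.

### 2.1 Technical Notes

**Sampling weights.** The little Grothendieck theorem, in Pietsch's factorization form [20, 21], gives a probability vector $p$ such that $\|\sum_a\theta_ag_a\|^2\le\frac\pi2D^2\sum_ap_a\theta_a^2$ for all $\theta\in\mathbb R^m$. Every $p_a$ is then positive, and the matrix with columns $g_a/\sqrt{p_a}$ has squared norm at most $\frac\pi2D^2$. We may therefore fix $p$ and $\Lambda$ with
$$\sum_a\frac{g_ag_a^\intercal}{p_a}\preceq\Lambda\mathbf I,\qquad\Lambda\le2D^2.\tag{3}$$
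They can be found by semidefinite programming.

**Exact covariance correction.** For a sign $\sigma$ and real $y,z$,
$$(1+\sigma yz)^2=(1+y^2)+2\sigma y\,z+y^2(z^2-1).$$
When integrated against a standard Gaussian $z$, the three terms on the right act as a constant, a first derivative and a second derivative. The left side is nonnegative, so it defines a probability density after normalization. A kick drawn from this density supplies a drift, plus some extra variance that does not depend on $\sigma$. There are no higher-order terms, so subtracting this variance from the noise is an exact correction.

### 2.2 The Signed Poisson Midpoint Method

Set
$$\ell=\kappa\log(3+800\kappa S^2T),\qquad\omega=\frac1{8(k+1)\ell},\qquad\tau=\frac1{400\kappa S^2}.$$
The algorithm first sweeps backward from $T$ to $0$, without making queries. It maintains the covariance $\Sigma$ of the Gaussian noise that has not yet been assigned to a midpoint. Start with $j=0$, $s_0=T$ and $\Sigma_0=0$.

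**Step 1 (rates).** For $0\le s<s_j$, let $r(s)=s_j-s$ if $s_j-s\le\tau$, and $r(s)=T-s$ otherwise. Define
$$\frac1{\eta_a(s)}=\frac{\Lambda p_a}{\omega}+\|g_a\|\sqrt{\frac{\kappa}{r(s)}},\qquad M(s)=\sum_a\eta_a(s)\,g_ag_a^\intercal,\tag{4}$$
$$\Sigma(s)=\Sigma_j+\int_s^{s_j}\Gamma(u)\big(\mathbf I-M(u)\big)\Gamma(u)^\intercal du.\tag{5}$$
By (3), $M\preceq\omega\mathbf I\preceq\frac12\mathbf I$. Hence $\Sigma(s)\succeq\frac12C(s,s_j)$, which is positive definite by Lemma 1 below. Put
$$v_a(s)=\Gamma(s)g_a,\qquad q_a(s)=\eta_a\Sigma^{-1}v_a,\qquad\lambda_a(s)=\frac{1+q_a^\intercal\Sigma q_a}{2\eta_a},\qquad\lambda=\sum_a\lambda_a.$$

**Step 2 (next midpoint).** Run independent Poisson clocks with rates $\lambda_a(s)$ backward from $s_j$. If none rings before time $0$ is reached, set $N=j$ and go to Step 4. Otherwise let $(s_{j+1},a_{j+1})=(s,a)$ be the time and label of the first ring.

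**Step 3 (kick).** Write $\Sigma=\Sigma(s)$ and $q=q_a(s)$. Let $H$ be the matrix $W_a(s)$ with the extra row $q^\intercal$, and let $P=\Sigma H^\intercal(H\Sigma H^\intercal)^+H$. Draw
$$\xi^*\sim\frac{(1+\langle q,\xi\rangle)^2}{1+q^\intercal\Sigma q}\,\mathcal N(0,\Sigma)(d\xi).\tag{6}$$
Set $\zeta_{j+1}=P\xi^*$ and $\Sigma_{j+1}=\Sigma-P\Sigma$. Increase $j$ by one and return to Step 1.

**Step 4 (forward pass).** Draw $Y\sim\mathcal N(x_0,\Sigma(0))$. For $j=N,N-1,\dots,1$:

- query $\theta_j=f_{a_j}(W_{a_j}(s_j)Y,s_j)$;
- draw a sign $\sigma_j\in\{\pm1\}$ with mean $\theta_j$;
- replace $Y$ by $Y+\sigma_j\zeta_j$.

Output $Y$.

**Remark 1.** The times, labels and kicks do not depend on $(f_a)$. Each query is used only to draw one random bit. Fresh unbiased estimates of $f_a$ with values in $[-1,1]$ would serve equally well.

**Remark 2.** Like [1], we count drift evaluations. The clocks can be run by thinning, and (6) is Gaussian except in one direction. The sweep also needs the integrals in (5), which are elementary when $\Gamma=\mathbf I$, and dense $n\times n$ linear algebra at each midpoint. We do not claim a faster running time when the $f_a$ are cheap to evaluate.

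## 3 Main Results

**Theorem 1 (exact simulation).** Under Assumption 1, the method terminates almost surely and $\mathsf{Law}(Y)=\mathsf{Law}(X_T)$. Its number $N$ of queries satisfies
$$\mathbb EN\le16\kappa(k+1)\,D^2T\,\log(3+800\kappa S^2T)+10\,S\sqrt{\kappa T}.$$

The proof is in Appendix A. Both terms are necessary.

**Theorem 2 (lower bounds).** Let $\Gamma=\mathbf I$, and fix any $(g_a)$, $(W_a)$ and $T$.

(a) Every exact sampler of $X_T$ has cost at least $\sqrt{2/\pi}\,S\sqrt T$.

(b) If $D^2T\ge64$, every sampler with total variation error at most $1/10$ has cost at least $D^2T/50$. This holds even if each query returns the whole vector $b(x,t)$.

In particular, every exact sampler has cost at least $(D^2T+S\sqrt T)/52$.

For fixed $k$ and $\Gamma=\mathbf I$, the complexity of exact simulation is therefore $\tilde\Theta(D^2T+S\sqrt T)$.

**Two-layer networks.** Let $\Gamma=\mathbf I$ and $b(x,t)=A\,\phi(W(t)x+c(t))$, with $m$ neurons and any activation $|\phi|\le1$. Then $D\le\sqrt m\|A\|$ and $S\le m\|A\|$. Count $m$ neuron evaluations as one pass. An exact sample takes
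$$O\big(\|A\|^2T\log(2+m^2\|A\|^2T)+\|A\|\sqrt T\big)$$
passes, whatever the inner weights are. By Theorem 2(b), a method for the class (2) that always evaluates the whole drift needs $\Omega(D^2T)$ passes. For $A=\mathbf I$ and $T=1$, this is $\Omega(d)$ against our $O(\log d)$.

Every drift with bounded coordinates has the form (2) with $k=d$. The next result shows that such drifts cannot be simulated in a polylogarithmic number of passes.

**Theorem 3 (dependence on $k$).** Let $\Gamma=W_a=\mathbf I$, $T=1$ and $m=k=d$, and let $(g_a)$ be the standard basis, so that $D^2T=S\sqrt T=d$. For all large even $d$, every sampler with total variation error at most $1/10$ has cost $\Omega(d^{3/2}/\sqrt{\log d})$.

We now turn to Langevin dynamics for generalized linear models with known nonzero features $w_a\in\mathbb R^d$. A query returns one value of a scalar derivative $\varphi_a'$.

**Theorem 4 (Lipschitz losses).** Let $F(x)=\frac\mu2\|x\|^2+\sum_a\varphi_a(\langle w_a,x\rangle)$, where $\mu>0$ and each $\varphi_a$ is convex and $1$-Lipschitz. Let $D,S$ be the parameters of the family $(w_a)$. One can sample within total variation distance $\epsilon$ of $\pi^\star\propto e^{-F}$ at cost
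$$O\Big(\Big[\frac{D^2}{\mu}\log\Big(2+\frac{S^2}\mu\Big)+\frac S{\sqrt\mu}\Big]\log\Big(2+\frac D{\epsilon\sqrt\mu}\Big)\Big).$$

This covers the logistic, hinge, Huber and absolute losses, and it needs no warm start. Table 1 compares it with earlier bounds.

**Table 1.** Bounds for the target in Theorem 4, up to logarithms. The last column assumes features of equal norm with $\sum_aw_aw_a^\intercal=L\mathbf I$ and $L\ge\mu$. The bounds from [10, 16] are quoted for a warm start, and [15] queries function values. The earlier methods do not need to know the features.

| Method | Evaluations of single terms | Passes over the data |
|---|---|---|
| Full-gradient rejection [10, 16] | $mD^2/\mu$ | $mL/\mu$ |
| Subsampled rejection [15, 16] | $S^2/\mu$ | $dL/\mu$ |
| Theorem 4 | $D^2/\mu+S/\sqrt\mu$ | $L/\mu$ |

The last result allows unbounded gradients. As in Theorems 2 and 3 of [1], it concerns the whole trajectory on a grid and assumes neither convexity nor isoperimetry.

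**Theorem 5 (smooth losses).** Let $F(x)=\sum_a\varphi_a(\langle w_a,x\rangle)$, where each $\varphi_a'$ is $1$-Lipschitz, $\sum_aw_aw_a^\intercal\preceq L\mathbf I$, and $e^{-F}$ is integrable. Consider either of the following:

- overdamped dynamics $dX=-\nabla F\,dt+\sqrt2\,dB$, with $h=1/L$;
- underdamped dynamics with force $-\nabla F$, friction $\gamma=\sqrt L$ and $h=1/\sqrt L$.

Suppose we are given $X_0$, whose law has density at most $\beta$ with respect to the stationary law. For $J\ge1$ and $\epsilon\in(0,\frac12)$, one can sample $(X_0,X_h,\dots,X_{Jh})$ within total variation distance $\epsilon$ at cost
$$O\big(J\,[\,m+d\log^2(mJ\beta/\epsilon)\,]\big).$$

Integrability forces $m\ge d$, so each step costs a polylogarithmic number of full gradients.

## 4 Proof Sketch

**Exactness in Theorem 1.** Consider a hybrid process that follows the true SDE until time $s$, adds $\mathcal N(0,\Sigma(s))$, and then applies the later kicks. As $s$ decreases, the hybrid loses the true drift and the variance $\Gamma M\Gamma^\intercal$. By the identity in Section 2.1, new midpoints restore both exactly. A midpoint involves only $k+1$ linear functionals of the Gaussian. The rest of the Gaussian is independent of these functionals and invisible to the query. It can therefore be added before the query and used again to hide earlier kicks.

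**Cost in Theorem 1.** Each midpoint depletes $\Sigma$ in up to $k+1$ directions. This raises the rates of other terms, so midpoints can trigger further midpoints. We control this cascade with a regularized log-determinant of $\Sigma$. It drops by at most $(k+1)\ell$ at a midpoint. Apart from a short interval after each midpoint, the excess rate is at most $2\omega$ times the speed at which the log-determinant recovers. Each midpoint thus causes at most half of another on average. This step uses only the operator norm of $M$, which is why (3) gives $D^2$ in place of $S^2$.

**Theorems 2 and 3.** For Theorem 2 we fill the drift with independent random signs. The true solution is correlated with all of them, while an algorithm's output can be correlated only with those it has read. For Theorem 3 the drift writes a sequence of random keys into the fine digits of the state. Each key can be read only at points that carry the previous key.

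## 5 Conclusion

The error of Poisson midpoints can be absorbed exactly into the noise. For ridge drifts with fixed $k$ and Brownian noise, the resulting number of evaluations is optimal up to one logarithm, for every family of directions and every horizon.

Three questions remain open. We do not know whether the logarithm is needed. The optimal power of $k$ lies between $1/2$ and $1$, and we have not determined it; this is the relevant case for deep networks. Finally, we do not know whether the linear algebra can be reduced to nearly linear time per midpoint.

## A Proof of Theorem 1

### A.1 Bounds on the Covariance

**Lemma 1.** For $0\le s<t\le T$,
$$C(s,t)\succeq\Big(\frac{t-s}T\Big)^\kappa C(0,T),\qquad\Gamma(s)^\intercal C(s,t)^{-1}\Gamma(s)\preceq\frac\kappa{t-s}\mathbf I.$$

*Proof.* Fix $v\in\mathbb R^n$. Differentiating and using Assumption 1 shows that $v^\intercal C(s,t)v/(t-s)^\kappa$ is nonincreasing in $t$ and nondecreasing in $s$. Comparing $(s,t)$ with $(s,T)$, and then with $(0,T)$, gives the first bound. Assumption 1 also gives $\|C(s,t)^{-1/2}\Gamma(s)\|^2\le\kappa/(t-s)$, which is the second. ∎

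### A.2 Bounding the Number of Midpoints

Regard $r,M,\Sigma,\lambda$ as functions of $s$ along the whole sweep. Write $C=C(0,T)$ and $\rho=\frac12(\tau/T)^\kappa$. Since $\kappa\ge1$,
$$\log(1+1/\rho)=\log\big(1+2(400\kappa S^2T)^\kappa\big)\le\ell.$$
Define
$$K(s)=\int_s^T\Gamma(\mathbf I-M)\Gamma^\intercal du,\qquad R=(\Sigma+\rho C)^{-1}-(K+\rho C)^{-1}.$$
Between midpoints, $\Sigma$ and $K$ have the same increments. At a midpoint, $\Sigma$ decreases by $\Delta=P\Sigma=\Sigma H^\intercal(H\Sigma H^\intercal)^+H\Sigma$. This matrix has rank at most $k+1$ and satisfies $0\preceq\Delta\preceq\Sigma$. Hence $0\preceq\Sigma\preceq K\preceq C$ and $R\succeq0$.

**Lemma 2.** Between midpoints,
$$\lambda\le\frac\Lambda{2\omega}+\frac52S\sqrt{\frac\kappa r}+\omega\,\mathsf{Tr}(\Gamma^\intercal R\Gamma).$$

*Proof.* By (3) and (4), $M\preceq\omega\mathbf I$ and $\mathsf{Tr}\,M\le S\sqrt{r/\kappa}$. Summing the rates gives
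$$\lambda=\frac\Lambda{2\omega}+\frac S2\sqrt{\frac\kappa r}+\frac12\mathsf{Tr}(\Gamma^\intercal\Sigma^{-1}\Gamma M).$$
Let $s_j$ be the starting time of the current stretch of the sweep. Recall that $\Sigma(s)\succeq\frac12C(s,s_j)$.

If $s_j-s\le\tau$, Lemma 1 gives $\Gamma^\intercal\Sigma^{-1}\Gamma\preceq(2\kappa/r)\mathbf I$. The last term is then at most $S\sqrt{\kappa/r}$.

If $s_j-s>\tau$, then $r=T-s$, and Lemma 1 gives $\Sigma\succeq\rho C$. Therefore
$$\tfrac12\Sigma^{-1}\preceq(\Sigma+\rho C)^{-1}=R+(K+\rho C)^{-1}.$$
Since $K\succeq\frac12C(s,T)$, Lemma 1 gives $\Gamma^\intercal(K+\rho C)^{-1}\Gamma\preceq(2\kappa/r)\mathbf I$. The last term is then at most $\omega\mathsf{Tr}(\Gamma^\intercal R\Gamma)+2S\sqrt{\kappa/r}$. ∎

Since $R\preceq(\rho C)^{-1}$, the rates in Step 1 are integrable on $(0,s_j)$. So Step 2 is well defined.

**Lemma 3.** Suppose the sweep has reached time $s$ and has produced $j$ midpoints. Then
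$$\int_s^T\mathsf{Tr}(\Gamma^\intercal R\Gamma)\,du\le2(k+1)\ell j.$$

*Proof.* Let $\Phi=\log\det(\Sigma+\rho C)-\log\det(K+\rho C)$. It starts at $0$ and is never positive. Between midpoints,
$$-\frac{d\Phi}{ds}=\mathsf{Tr}\big(\Gamma^\intercal R\Gamma(\mathbf I-M)\big)\ge\frac12\mathsf{Tr}(\Gamma^\intercal R\Gamma).$$
At a midpoint, put $A=\Sigma-\Delta+\rho C$. Then $\Delta\preceq C\preceq A/\rho$, so $\Phi$ drops by
$$\log\det(\mathbf I+A^{-1/2}\Delta A^{-1/2})\le(k+1)\log(1+1/\rho)\le(k+1)\ell.$$
The total increase of $\Phi$ along the sweep is at most its total drop. ∎

Now stop the sweep at its $J$-th midpoint or at time $0$, whichever comes first, and let $N_J=\min(N,J)$. On each stretch, the probability of a ring equals the expected integral of $\lambda$ over the part that is swept. Thus $\mathbb EN_J=\mathbb E\int\lambda\,ds$, with the integral taken over the swept interval.

We have $r=T-s$ except during a time of length at most $\tau$ after each midpoint. Hence $\int r^{-1/2}ds\le2\sqrt T+2\sqrt\tau N_J$. Lemmas 2 and 3 give
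$$\mathbb EN_J\le\frac{\Lambda T}{2\omega}+5S\sqrt{\kappa T}+\big[5S\sqrt{\kappa\tau}+2\omega(k+1)\ell\big]\,\mathbb EN_J.$$
The bracket equals $\frac14+\frac14$. Rearranging and letting $J\to\infty$ yields
$$\mathbb EN\le\frac{\Lambda T}\omega+10S\sqrt{\kappa T}\le16(k+1)\ell D^2T+10S\sqrt{\kappa T}.$$
This is the claimed bound. In particular, $N<\infty$ almost surely.

### A.3 The Effect of One Midpoint

**Lemma 4.** Consider Step 3 at $(s,a)$. Write $\zeta=P\xi^*$ and $\Sigma'=\Sigma-P\Sigma$, and let $\theta(x)=f_a(W_a(s)x,s)$. For a bounded Borel function $\psi$, define
$$u(x)=\mathbb E\psi(x+\xi),\quad\xi\sim\mathcal N(0,\Sigma),\qquad\qquad\psi^{s,a}(y)=\mathbb E\psi(y+\sigma\zeta),$$
where $\sigma$ is a sign with mean $\theta(y)$, independent of $\zeta$. If $\xi'\sim\mathcal N(0,\Sigma')$, then
$$\lambda_a\big[\mathbb E\psi^{s,a}(x+\xi')-u(x)\big]=\theta(x)\,\partial_{v_a}u(x)+\frac{\eta_a}2\,\partial^2_{v_a}u(x).$$

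*Proof.* By Gaussian regression, $P\xi=\mathbb E[\xi\mid H\xi]$. The residual $(\mathbf I-P)\xi$ has law $\mathcal N(0,\Sigma')$, lies in $\ker H$, and is independent of $H\xi$. The density in (6) is a function of $H\xi$. We may therefore realize $\xi^*=\zeta+\xi'$ with $\xi'$ independent of $\zeta$.

Since $W_a(s)\xi'=0$, we have $\theta(x+\xi')=\theta(x)$. So the sign $\sigma$ in $\psi^{s,a}(x+\xi')$ has mean $\theta(x)$ and is independent of $(\zeta,\xi')$. Using the symmetry of $\xi'$, and then that of $\xi$,
$$\lambda_a\,\mathbb E\psi^{s,a}(x+\xi')=\lambda_a\,\mathbb E\psi(x+\sigma\xi^*)=\frac1{2\eta_a}\mathbb E\big[(1+\sigma\langle q,\xi\rangle)^2\,\psi(x+\xi)\big].$$
Because $\Sigma q=\eta_av_a$, differentiating the Gaussian density gives
$$\mathbb E\big[\langle q,\xi\rangle\psi(x+\xi)\big]=\eta_a\partial_{v_a}u,\qquad\mathbb E\big[(\langle q,\xi\rangle^2-q^\intercal\Sigma q)\psi(x+\xi)\big]=\eta_a^2\partial_{v_a}^2u.$$
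Expanding the square yields $\lambda_au+\theta\,\partial_{v_a}u+\frac{\eta_a}2\partial^2_{v_a}u$. ∎

### A.4 Finishing the Proof

Fix a bounded Borel function $\psi_0$, and let $X$ solve (1) independently of the algorithm. Given the history $\mathcal H_j=((s_1,a_1),\dots,(s_j,a_j))$, define $\psi_i=\psi_{i-1}^{s_i,a_i}$ recursively for $1\le i\le j$. With $\Sigma(s)$ given by (5) on all of $[0,s_j]$, put
$$u(s,x)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma(s))}\psi_j(x+\xi),\qquad y_j(s)=\mathbb E\,u(s,X_s),\qquad U(\mathcal H_j)=y_j(s_j).$$
The history is held fixed in these expectations. Note that $U(\mathcal H_0)=\mathbb E\psi_0(X_T)$. Also, if the sweep ends with history $\mathcal H_j$, then the conditional mean of $\psi_0(Y)$ is $y_j(0)$, by Step 4.

*Continuity at $s_j$.* Fix $t<s_j$. For $s\in[t,s_j]$, Girsanov's theorem and Pinsker's inequality give
$$\mathsf{TV}\big(\mathsf{Law}(X_s),\ \mathsf{Law}(X_t)*\mathcal N(0,C(t,s))\big)\le\tfrac12D\sqrt{s_j-t}.$$
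As $s\uparrow s_j$, the matrix $C(t,s)+\Sigma(s)$ converges to the positive definite matrix $C(t,s_j)+\Sigma_j$. The corresponding Gaussians thus converge in total variation. It follows that
$$\limsup_{s\uparrow s_j}|y_j(s)-y_j(s_j)|\le2\|\psi_0\|_\infty D\sqrt{s_j-t}.$$
Letting $t\uparrow s_j$ proves continuity.

*The derivative.* On compact subsets of $[0,s_j)$, the matrix $\Sigma(s)$ is uniformly positive definite and piecewise $C^1$. So $u$ has bounded spatial derivatives there, and
$$\partial_su=-\tfrac12\mathsf{Tr}(\Gamma\Gamma^\intercal\nabla^2u)+\tfrac12\sum_a\eta_a\partial^2_{v_a}u.$$
Itô's formula and Lemma 4 show that $y_j$ is locally absolutely continuous, with
$$y_j'(s)=\sum_a\mathbb E\Big[\Big(f_a\,\partial_{v_a}u+\frac{\eta_a}2\partial_{v_a}^2u\Big)(s,X_s)\Big]=\sum_a\lambda_a(s)\big[U(\mathcal H_j,(s,a))-y_j(s)\big].$$
Multiply by $E(s)=\exp(-\int_s^{s_j}\lambda)$ and integrate over $(0,s_j)$. Since $E'=\lambda E$,
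$$U(\mathcal H_j)=E(0)\,y_j(0)+\sum_a\int_0^{s_j}\lambda_a(s)E(s)\,U(\mathcal H_j,(s,a))\,ds.\tag{7}$$

Here $E(0)$ is the probability that the sweep ends without another ring, and $\lambda_a(s)E(s)$ is the density of the next midpoint. Define $V_j=U(\mathcal H_j)$ if $N\ge j$, and $V_j=y_N(0)$ otherwise. By (7), $(V_j)$ is a bounded martingale. Since $N<\infty$ almost surely,
$$\mathbb E\psi_0(X_T)=V_0=\lim_{j\to\infty}\mathbb EV_j=\mathbb E\,y_N(0)=\mathbb E\psi_0(Y).\qquad∎$$

## B Proof of Theorem 2

We may take $x_0=0$. Divide $[0,T]$ into $J$ equal slots. In both parts the functions $f_a$ depend only on the slot, so the matrices $W_a$ play no role. Let $Q$ be the number of queries and $Y$ the output. The cost is at least $\mathbb EQ$ under any random choice of $(f_a)$.

**Part (a).** Let $f_a=\theta_{aj}$ on slot $j$, where the $\theta_{aj}$ are independent uniform signs. Then $X_T=\frac TJ\sum_{a,j}\theta_{aj}g_a+B_T$. Define
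$$Z(x)=\sum_{a,j}\theta_{aj}\,\mathrm{sign}\langle g_a,x\rangle.$$
Given the algorithm's randomness and transcript, the unqueried signs remain uniform. Each queried sign contributes at most $1$ to $Z(Y)$. Hence $\mathbb EZ(Y)\le\mathbb EQ$. By exactness, $\mathbb EZ(Y)=\mathbb EZ(X_T)$.

Fix $(a,j)$ and let $\delta_a=T\|g_a\|/J$. We can write
$$\langle g_a,X_T\rangle/\|g_a\|=\theta_{aj}\delta_a+V+G,$$
where $G\sim\mathcal N(0,T)$, $\mathbb EV^2\le T^2S^2/J$, and $\theta_{aj},V,G$ are independent. The density of $G$ is Lipschitz, so as $J\to\infty$,
$$\mathbb E\big[\theta_{aj}\,\mathrm{sign}\langle g_a,X_T\rangle\big]=\mathbb P(|V+G|<\delta_a)=(1+o(1))\frac{2\delta_a}{\sqrt{2\pi T}},$$
uniformly in $(a,j)$. Summing gives $\mathbb EZ(X_T)\to\sqrt{2/\pi}\,S\sqrt T$.

**Part (b).** Choose signs $\sigma_a$ and a unit vector $e$ with $\sum_a\sigma_ag_a=De$. Let $f_a=\sigma_a\theta_j$ on slot $j$, so that $b=D\theta_je$. Under $\mathbb P_\pm$, let the $\theta_j$ be independent signs with mean $\pm\delta$, where $\delta=4/(D\sqrt T)\le\frac12$.

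As $J\to\infty$, the law of $\langle e,X_T\rangle/\sqrt T$ tends to $\mathcal N(\pm4,1)$. For large $J$, the sign of $\langle e,Y\rangle$ therefore identifies each hypothesis with probability at least $0.85$. So the two laws of $Y$ are at total variation distance at least $0.7$. By Pinsker's inequality, their relative entropy is at least $0.98$.

Even a query of the whole drift reveals at most one new sign. The chain rule and data processing give
$$0.98\le\mathbb E_+Q\cdot\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2\,\mathbb E_+Q.$$
Hence $\mathbb E_+Q\ge D^2T/50$.

Finally, if $D^2T<64$, then $D^2T/50\le\frac8{50}S\sqrt T$. By (a) and (b), the cost of an exact sampler is thus always at least $\max\{D^2T/50,\ \sqrt{2/\pi}\,S\sqrt T\}$. This implies the last claim. ∎

## C Proof of Theorem 3

### C.1 The Construction

Let $A$ be a large universal constant. Set
$$J=\lfloor d/(A\log d)\rfloor,\qquad\delta=J^{-1/2},\qquad q=d\delta/100,$$
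so that $d\delta^2\ge A\log d$. Divide $[0,1]$ into $J$ slots of length $\delta^2$. Split the coordinates into two halves. Let $I_j$ be the first half for odd $j$ and the second half for even $j$.

For $1\le j\le J$, draw an independent uniform *key* $\theta^j\in\{\pm1\}^{I_j}$. A point $x$ *passes test $j$* if
$$Z_j(x):=\sum_{i\in I_j}\theta^j_i\sin(x_i/\delta)\ge2q.$$
Every point passes test $0$. During slot $j$, set $b_i(x,t)=\theta^j_i\cos(x_i/\delta)$ if $i\in I_j$ and $x$ passes test $j-1$. Set $b_i=0$ otherwise.

### C.2 The Solution Passes the Last Test

Let $\bar X$ solve the same equation with the tests removed. Its coordinates, each taken together with its own key entries, are independent.

Fix $i\in I_j$ and let $y(t)=\mathbb E[\theta^j_i\sin(\bar X_{t,i}/\delta)]$. At the start of slot $j$ we have $y=0$, since $\theta^j_i$ has not yet been used. During the slot, Itô's formula gives
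$$y'=-\frac y{2\delta^2}+\frac1\delta\,\mathbb E\cos^2(\bar X_{t,i}/\delta).$$
Condition on the keys and on the state at the start of the slot. In the second half of the slot, $\bar X_{t,i}$ is then within total variation distance $\delta/2$ of a Gaussian with variance at least $\delta^2/2$. For large $d$, this gives
$$\mathbb E\cos^2(\bar X_{t,i}/\delta)\ge\tfrac12(1-e^{-1})-\tfrac\delta2\ge\tfrac14.$$
It follows that $y(j\delta^2)\ge e^{-1/4}\delta/8\ge\delta/11$, and so $\mathbb EZ_j(\bar X_{j\delta^2})\ge d\delta/22$. By Hoeffding's inequality, $Z_j(\bar X_{j\delta^2})\ge d\delta/25$ except with probability $e^{-cd\delta^2}$, for a universal $c>0$.

During slot $j+1$ the coordinates in $I_j$ have no drift. So $e^{(t-j\delta^2)/(2\delta^2)}Z_j(\bar X_t)$ is a continuous martingale on that slot, with quadratic variation at most $ed/2$. By the exponential martingale inequality, it stays above $d\delta/30$ except with further probability $e^{-cd\delta^2}$, after decreasing $c$. On this event, $Z_j(\bar X_t)\ge e^{-1/2}d\delta/30\ge2q$ throughout the slot.

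Take a union bound over $j$, with $A$ large. With probability $1-o(1)$, the path $\bar X$ passes test $j-1$ throughout slot $j$ for every $j$, and $\bar X_1$ passes test $J$. On this set of paths the drifts of $X$ and $\bar X$ agree, so their Girsanov densities agree. Hence $X_1$ passes test $J$ with probability $1-o(1)$. The sampler's output must therefore pass it with probability at least $0.9-o(1)$.

### C.3 Finishing the Proof

We compare the true oracle with a modified one. Call key $j$ *open* once at least $q$ of its entries have been marked, and regard key $0$ as always open. On a query of a coordinate $i\in I_j$ in slot $j$, the modified oracle acts as follows:

- If key $j-1$ is not open, it answers $0$.
- Otherwise it gives the true answer and marks the entry $\theta^j_i$.

All other queries have answer $0$ under both oracles.

Run the algorithm with the modified oracle. At any step, condition on its randomness, the transcript, the marked entries and all open keys. The unmarked entries of the other keys remain independent and uniform. If key $j$ is not open, its marked entries contribute less than $q$ to $Z_j$. By Hoeffding's inequality, a point chosen by the algorithm then passes test $j$ with probability at most $e^{-q^2/d}$. This is at most $d^{-3}$ for large $A$.

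The two oracles can disagree only when a query in slot $j$ passes test $j-1$ while key $j-1$ is not open. Since $\lceil Jq\rceil\le d^2$, they agree on the first $\lceil Jq\rceil$ queries with probability $1-o(1)$.

Keys open in order, and each query marks at most one entry. So key $J$ is not open after fewer than $Jq$ queries. Applying the same Hoeffding bound to the output, we obtain for the true oracle
$$\mathbb P(\text{the output passes test }J)\le\mathbb P(Q\ge Jq)+o(1).$$
By Section C.2, $\mathbb P(Q\ge Jq)\ge\frac12$ for large $d$. Therefore
$$\mathbb EQ\ge\frac{Jq}2=\frac{d\sqrt J}{200}=\Omega\big(d^{3/2}/\sqrt{\log d}\big).\qquad∎$$

## D Langevin Dynamics for Generalized Linear Models

### D.1 Proof of Theorem 4

Run $dX=-\nabla F(X)\,dt+\sqrt2\,dB$ from $\nu_0=\mathcal N(0,\mathbf I/\mu)$, taking $\varphi_a'$ to be the right derivative.

First suppose the $\varphi_a$ are smooth. Since $F$ is $\mu$-strongly convex, the Bakry–Émery theorem [24] gives
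$$\mathsf{KL}(\nu\|\pi^\star)\le\frac1{2\mu}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi^\star}\Big\|^2,$$
and relative entropy decays along the dynamics as $e^{-2\mu t}$. We have $\|\nabla\log\frac{d\nu_0}{d\pi^\star}\|=\|\sum_aw_a\varphi_a'\|\le D$. By Pinsker's inequality,
$$\mathsf{TV}(\mathsf{Law}(X_t),\pi^\star)\le\frac{e^{-\mu t}D}{2\sqrt\mu}.$$
The same bound follows for general $\varphi_a$ by mollification. The mollified losses converge uniformly, so the targets converge in total variation. Their derivatives converge boundedly and almost everywhere, so the path laws converge by Girsanov's theorem.

It thus suffices to simulate $\lceil\log(2+D/(\epsilon\sqrt\mu))\rceil$ intervals of length $1/\mu$. On each interval, apply Theorem 1 to $e^{\mu t}X_t$ with
$$\kappa=e^2,\qquad k=1,\qquad g_a=-w_a/\sqrt2,\qquad W_a(t)=e^{-\mu t}w_a^\intercal,\qquad f_a=\varphi_a'.\qquad∎$$

### D.2 Proof of Theorem 5

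Write $U_t$ for the position in either dynamics. Set $z^2=4\log(4mJ\beta/\epsilon)$ and $c_a=z\|w_a\|/\sqrt L$.

**The algorithm and its cost.** At time $jh$, query all $m$ values $\varphi_a'(\langle w_a,U_{jh}\rangle)$. On the next interval, treat $-\nabla F(U_{jh})$ as a known constant force. Clip each remainder
$$\varphi_a'(\langle w_a,U_t\rangle)-\varphi_a'(\langle w_a,U_{jh}\rangle)$$
to $[-c_a,c_a]$, and let $f_a$ be the clipped remainder divided by $c_a$. Simulate the resulting equation exactly with Theorem 1.

In both dynamics we have $k=1$, $\kappa\le4e$ and $\sqrt h\,g_a=-c_aw_a/\sqrt{2L}$. Since $\sum_a\|w_a\|^2\le dL$,
$$D^2h\le\tfrac12\sum_ac_a^2\le\tfrac12z^2d,\qquad S\sqrt h\le zd.$$
One interval therefore costs $m+O(dz^2\log(zd))$. This is $m+O(dz^4)$, because $d\le m$.

**The error.** The true and clipped processes have the same law until the first time a clip is active. It suffices to show that the true process activates a clip with probability at most $\epsilon$. We claim that, at stationarity and for any unit vector $e$,
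$$\mathbb P\Big(\sup_{t\le h}|\langle e,U_t-U_0\rangle|\ge z/\sqrt L\Big)\le4e^{-z^2/4}.\tag{8}$$

In the overdamped case we use the forward–backward decomposition of Lyons and Zheng [25]. By reversibility, $(U_{h-t})$ solves the same SDE with a Brownian motion $\hat B$. Subtracting the two equations cancels the drift:
$$\sqrt2\,(U_t-U_0)=B_t-(\hat B_h-\hat B_{h-t}).$$
Both terms on the right are Brownian motions in $t\in[0,h]$. A scalar Brownian motion exceeds $y$ in absolute value on $[0,h]$ with probability at most $2e^{-y^2/(2h)}$. Taking $y=z\sqrt{h/2}$ proves (8).

In the underdamped case, the supremum is at most $hG$, where $G=\frac1h\int_0^h|\langle e,V_t\rangle|\,dt$. Each $\langle e,V_t\rangle$ is standard Gaussian, so Jensen's inequality gives $\mathbb Ee^{G^2/4}\le\sqrt2$. Markov's inequality proves (8).

Each $\varphi_a'$ is $1$-Lipschitz. A union bound over the $m$ features and $J$ intervals, followed by the change of initial law, shows that a clip is activated with probability at most $4mJ\beta e^{-z^2/4}=\epsilon$. ∎
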